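# Variance Envelopes: Minimax Regret for Statistical Functionals of the Return with General Value Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Cho et al. (2025) study distributional reinforcement learning under statistical functional Bellman completeness. They announce regret $\tilde O(d_EH^{3/2}\sqrt K)$ for the *expected* return, with eluder dimension $d_E$, horizon $H$ and $K$ episodes. We prove that this rate is attainable for nonlinear objectives, up to an additive $\tilde O(d_E^2H^{7/2})$. The objectives include all Lipschitz expected utilities, all optimized certainty equivalents with Lipschitz utility (such as CVaR), and all quasiconvex Lipschitz functions of the first three moments. We use only the first-moment part of their assumption and need no covering assumption. A matching lower bound holds for every such certainty equivalent. The rate does not extend to all moment sketches: for every $N\ge31$, some convex Lipschitz function of $N$ moments forces a strictly larger power of $H$, even in linear MDPs.

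## 1 Introduction

A main reason to learn a return distribution is to optimize something other than its mean. The algorithm `SF-LSVI` of Cho et al. (2025) maintains $N$ moments, but its policy and its guarantee concern only the first. Known guarantees for risk-sensitive objectives with general function approximation lose at least a factor $\sqrt H$ against the optimal risk-neutral rate. Two obstacles stand in the way of removing this factor.

**A continuum of value functions.** With a nonlinear objective, the best action depends on the reward $y$ collected so far. The learner must estimate a value function for every $y$, and often for many utilities. These functions form a nonparametric family even when the function class is linear.

**Variance along other policies.** The optimal dependence on $H$ comes from weighting samples by inverse variance and applying the law of total variance. A sample collected for one value function must also serve all the others, whose variance at that sample may be much larger.

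This leads to the question we study: *which statistical functionals can be optimized at the minimax rate of the mean?*

Our contributions are the following.

- We introduce the *variance envelope* $\Sigma$ of a family of utilities. It is polylogarithmic in $H$ for the translates of any Lipschitz utility and for cubic polynomials (Theorem 4.4).
- We give an algorithm, `SF-ELIM`, with leading regret term $\tilde O(d_E\sqrt{\Sigma H^3K})$. Initial states and objectives may be chosen adversarially (Theorem 6.6).
- We prove that $d_EH^{3/2}\sqrt K$ is optimal for optimized certainty equivalents, and unattainable for general convex functions of $31$ or more moments (Theorem 6.8).

The guarantees are statistical. We do not claim that the algorithm is computationally efficient.

## 2 Related Work

**Table 1.** Leading regret terms, omitting logarithms and Lipschitz constants. Here $\mathcal N$ is a covering number, $d'$ a generalized eluder dimension, and $D_{\rm dist}$ a complexity measure of a class of distributions.

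| Method | Objective | Regret |
|---|---|---|
| `GOLF` (Jin et al., 2021) | mean | $\sqrt{d_E\log\mathcal N}\,H^2\sqrt K$ |
| `VOQL`, `MQL-UCB` (Agarwal et al., 2023; H. Zhao et al., 2024) | mean | $\sqrt{d'\log\mathcal N}\,H^{3/2}\sqrt K$ |
| `SF-LSVI` (Cho et al., 2025) | mean | $d_EH^{3/2}\sqrt K$ (see Remark 6.9) |
| `V-EST-LSR` (Chen et al., 2024) | Lipschitz risk measures | $D_{\rm dist}H^2\sqrt K$ |
| `SF-ELIM` | utilities, certainty equivalents, three moments | $\sqrt{d_E\min\{d_E,\log\mathcal N\}}\,H^{3/2}\sqrt K$ |

**Risk-sensitive RL.** Adding the accumulated reward to the state is standard (Bäuerle and Ott, 2011). For tabular MDPs, Wang et al. (2023, 2025) obtain near-minimax bounds for CVaR and optimized certainty equivalents; see also Chen (2026). We follow them in choosing the initial budget optimistically.

**Variance-weighted regression.** Our weights combine variance and uncertainty as in Zhou and Gu (2022) and Agarwal et al. (2023). The latter also switch to an exploratory policy within an episode. Our exploratory policy is of the reward-free type of Kaufmann et al. (2021), and our elimination test is a weighted form of the `GOLF` test. The closest precursor of the envelope is in Zhang et al. (2024). They test linear models against a family of value functions and consider the largest variance in that family, which they bound at a cost polynomial in the dimension. Our envelope bounds do not depend on the function class.

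**Risk-sensitive RL with function approximation.** Y. Zhao et al. (2024) and Wang et al. (2025) treat low-rank MDPs, with larger powers of $H$ and polynomial dependence on the number of actions. Chen et al. (2024) cover more risk measures than we do, assuming a model class or distributional Bellman completeness. To our knowledge, the optimal dependence on dimension and horizon was not known for CVaR even in linear MDPs.

## 3 Preliminaries

**Episodic MDP.** The environment is $M^\star=(\mathcal S,\mathcal A,H,\mathbb P,r)$ with $H\ge2$. The sets $\mathcal S,\mathcal A$ are finite, but their sizes enter no upper bound. The kernels $\mathbb P_h$ and deterministic rewards $r_h(s,a)\in[0,1]$ are unknown. Write $z=(s,a)$ and $T=KH$. The mean and variance of $V(s')$ under $s'\sim\mathbb P_h(\cdot\mid z)$ are $[\mathbb P_hV](z)$ and $[\mathbb V_hV](z)$.

**Objectives and regret.** Policies may be randomized and history dependent. Let $\eta^\pi(s)$ be the law of the return $Z=\sum_hr_h$ from initial state $s$. Episode $k$ begins by revealing a state $s_1^k$ and a statistical functional $\rho_k$, both of which may depend on the past. The learner plays $\pi^k$, and
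$$\mathrm{Reg}(K)=\sum_{k=1}^K\Big(\sup_\pi\rho_k\big(\eta^\pi(s_1^k)\big)-\rho_k\big(\eta^{\pi^k}(s_1^k)\big)\Big).$$

**Normalized units.** Let $\mathcal U$ be a known indexed family of $L$-Lipschitz utilities $[0,H]\to\mathbb R$. In *normalized units* we divide rewards and the function class by $H$, divide utilities and regret by $LH$, and shift each utility to have minimum zero. Rewards then lie in $[0,1/H]$, and utilities are $1$-Lipschitz maps $[0,1]\to[0,1]$. Value functions, the algorithm and its analysis use these units. Regret bounds are stated in the original units.

**Augmented value functions.** For an MDP $M$, a utility $u$ and $y\in I_h:=[0,(h-1)/H]$, set $V_{H+1}^{M,u}(s,y)=u(y)$ and
$$Q_h^{M,u}(z,y)=\big[\mathbb P_h^MV_{h+1}^{M,u}(\cdot,y+r_h^M(z))\big](z),\qquad V_h^{M,u}(s,y)=\max_aQ_h^{M,u}(s,a,y).$$
Thus $V_h^{M,u}(s,y)$ is the largest expected utility of $y$ plus the remaining reward. It lies in $[0,1]$ and is $1$-Lipschitz in $y$. We write $V^{\star,u}$ when $M=M^\star$.

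**Additional notation.** The letters $c,C$ denote positive absolute constants, and $c_N,C_N$ depend only on $N$. The notation $\tilde O$ hides logarithms of $d_E$, $T$ and $1/\delta$.

## 4 Statistical Functionals as Objectives

### 4.1 Representable Functionals

**Definition 4.1.** A real-valued functional $\rho$ is **$\mathcal U$-representable** if
$$\rho(\eta)=\sup_{u\in\mathcal U}\phi_u\big(\mathbb E_{Z\sim\eta}u(Z)\big),$$
where each $\phi_u$ is either nondecreasing and $1$-Lipschitz, or identically $-\infty$.

We use two families. The **shift family** of an $L$-Lipschitz $u_0:[-H,H]\to\mathbb R$ is $\{u_0(\cdot-b):b\in[0,H]\}$. It represents $\mathbb Eu_0(Z)$, and also
$$\sup_{b\in[0,H]}\{b+\mathbb Eu_0(Z-b)\}.\tag{1}$$
If $u_0$ is concave and nondecreasing, with $u_0(0)=0$ and $u_0(x)\le x$, then (1) is an *optimized certainty equivalent* (OCE; Ben-Tal and Teboulle, 2007). The choice $u_0(x)=x$ gives the mean, and $u_0(x)=\min(x,0)/\alpha$ gives $\mathrm{CVaR}_\alpha$. Formula (1) also gives the mean–variance objective, with $u_0(x)=x-\lambda x^2/H$.

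The **$N$-moment family** consists of the polynomials $u_\theta(x)=\sum_{n=1}^N\theta_nx^n/H^{n-1}$ with $\|\theta\|_2=1$. Here we take $L=N^{3/2}$. Let $\psi_n(\eta)=\mathbb E_\eta Z^n/H^{n-1}$ be the normalized moments of Cho et al.

**Lemma 4.2.** If $\Phi:\mathbb R^N\to\mathbb R$ is quasiconvex and $1$-Lipschitz, then the $N$-moment family represents $\Phi\circ\psi_{1:N}$.

### 4.2 Variance Envelope

**Definition 4.3.** Let $\mathsf v_h(z)=\sup_{u\in\mathcal U,\,y\in I_{h+1}}[\mathbb V_hV^{\star,u}_{h+1}(\cdot,y)](z)$. The **variance envelope** is
$$\Sigma=\max\Big\{1,\ \sup_{h_0,s,\pi}\mathbb E^\pi\Big[\sum_{h=h_0}^H\mathsf v_h(z_h)\,\Big|\,s_{h_0}=s\Big]\Big\}.$$

Always $\Sigma\le H$. The law of total variance does not improve this, because the supremum over $(u,y)$ lies inside the sum.

**Theorem 4.4.** The following hold in every MDP.

1. For a shift family, $\Sigma\le C\log^2H$.
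2. For the $3$-moment family, $\Sigma\le C\log H$.
3. For the $N$-moment family with $N\ge4$, $\Sigma\le C_NH^{1-2/(N-1)}$.

Part 1 rests on a cancellation. Two supermartingales that stay within $\epsilon$ of each other have a difference with quadratic variation $O(\epsilon)$, and there are $O(1/\epsilon)$ shifts at scale $\epsilon$.

For the other parts, optimal values are convex in $\theta$, which bounds their quadratic variation in a Dirichlet norm. Up to a logarithm, this norm controls the supremum of a Lipschitz function of $N-1=2$ variables.

### 4.3 First-Moment Bellman Completeness

The learner is given a class $\mathcal F$ of functions $\mathcal S\times\mathcal A\to[0,2H]$.

**Assumption 4.5.** For every $h$ and every $V:\mathcal S\to[0,H]$, we have $r_h+\mathbb P_hV\in\mathcal F$.

This is the first coordinate of statistical functional Bellman completeness, and it is the assumption of Wang et al. (2020). The class $\mathcal F^N$ of Cho et al. is a product, and its eluder dimension equals that of its first factor. Our results therefore apply under their hypotheses, with their $d_E$.

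## 5 `SF-ELIM`: Statistical Functional Elimination

**Overview.** Let $\mathcal C_1$ be the set of all MDPs on $(\mathcal S,\mathcal A,H)$ that satisfy Assumption 4.5. This set is determined by $\mathcal F$, and its size plays no role. The algorithm maintains nested sets $\mathcal C_1\supseteq\mathcal C_2\supseteq\cdots$.

The regression targets $\mathcal V_{k,h}$ consist of the zero function, the functions $V^{M,u}_{h+1}(\cdot,y)$ with $M\in\mathcal C_k$, $u\in\mathcal U$, $y\in I_{h+1}$, and their squares. Define a width, a variance proxy and a value uncertainty by
$$\begin{aligned}
w_{k,h}(z)&=\sup_{M,M'\in\mathcal C_k,\ V\in\mathcal V_{k,h}}\big|(r^M_h+\mathbb P^M_hV)(z)-(r^{M'}_h+\mathbb P^{M'}_hV)(z)\big|,\\
\sigma^2_{k,h}(z)&=\frac1H+w_{k,h}(z)+\sup_{M\in\mathcal C_k,\ V\in\mathcal V_{k,h}}[\mathbb V^M_hV](z),\\
U_{k,h}(z)&=\sup_{M,M'\in\mathcal C_k,\ u\in\mathcal U,\ y\in I_h}\big|Q^{M,u}_h(z,y)-Q^{M',u}_h(z,y)\big|.
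\end{aligned}$$
Put $U_{k,h}(s)=\max_aU_{k,h}(s,a)$ and $U_{k,H+1}=0$. Without an argument, $w_{k,h}$ and $\sigma_{k,h}$ are evaluated at the visited pair $z_h^k$.

In each episode the learner picks an optimistic model and utility, and acts greedily for them. Once it meets a state with $U_{k,h}(s)>H^{-1/2}$, it acts greedily for $U_{k,h}$ during the remaining steps. It then discards the models that fit some target poorly under the loss
$$\mathcal L_{k,h}(M,V)=\sum_{i\le k}\sigma_{i,h}^{-2}\big([\mathbb P^M_hV](z^i_h)-V(s^i_{h+1})\big)^2.$$
Appendix A gives the pseudocode.

## 6 Theoretical Analysis

**Definition 6.1** (Russo and Van Roy, 2013). A point $z$ is *$\epsilon$-independent* of $z_1,\dots,z_t$ if some $g\in\mathcal F-\mathcal F$ has $\sum_ig(z_i)^2\le\epsilon^2$ and $|g(z)|>\epsilon$. The *eluder dimension* $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence in which each point is $\epsilon'$-independent of the earlier ones, for some common $\epsilon'\ge\epsilon$.

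In the original units, let $d_E=\dim_E(\mathcal F,1/T)$, and let $\mathcal N$ be the sup-norm covering number of $\mathcal F$ at radius $1/T$. Put $\ell=\log(\mathcal NT/\delta)$ and $\beta=C_0\ell$ for a large absolute constant $C_0$.

No separate assumption on $\mathcal N$ is needed. The following bound is of the kind observed by Hanneke (2024).

**Lemma 6.2** (Covering number). $\log\mathcal N\le d_E\log\lceil2HT\sqrt{d_E}\rceil$.

Write $\|g\|_{k,h}^2=\sum_{i\le k}g(z_h^i)^2/\sigma_{i,h}^2$ and $\xi_{i,h}(V)=V(s^i_{h+1})-[\mathbb P_hV](z_h^i)$.

**Lemma 6.3** (Weighted concentration). With probability at least $1-\delta/2$, the following holds for all $k,h$, all $g\in\mathcal F-\mathcal F$ and all $V\in\mathcal V_{1,h}$. If $|g(z_h^i)|\le\sigma_{i,h}^2$ and $[\mathbb V_hV](z_h^i)\le\sigma^2_{i,h}$ for every $i\le k$, then
$$\sum_{i\le k}\sigma_{i,h}^{-2}\,g(z^i_h)\,\xi_{i,h}(V)\le\tfrac14\|g\|^2_{k,h}+\tfrac12\beta.$$

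**Lemma 6.4** (Confidence region). On the event of Lemma 6.3, $M^\star\in\mathcal C_k$ for all $k$. Moreover, for all $M\in\mathcal C_{k+1}$ and $V\in\mathcal V_{k,h}$,
$$\|r^M_h+\mathbb P_h^MV-r_h-\mathbb P_hV\|^2_{k,h}\le4\beta.$$

**Lemma 6.5** (Sum of widths). On the same event, $\sum_{k,h}w_{k,h}^2/\sigma_{k,h}^2\le CHd_E\ell\log^2T$.

**Theorem 6.6.** Suppose Assumption 4.5 holds and every $\rho_k$ is $\mathcal U$-representable. With probability at least $1-\delta$, `SF-ELIM` satisfies
$$\mathrm{Reg}(K)\le CL\Big(\sqrt{d_E\,\ell\,\Sigma\,H^3K}\,\log T+d_E\,\ell\,H^3(\Sigma+\sqrt H)\log^2T\Big).$$

The algorithm does not need to know $\Sigma$. Substituting Theorem 4.4 and Lemma 6.2 gives the announced rates.

**Corollary 6.7.** For functionals represented by a shift family, and for quasiconvex $1$-Lipschitz functions of $\psi_{1:3}$,
$$\mathrm{Reg}(K)=L\cdot\tilde O\big(d_EH^{3/2}\sqrt K+d_E^2H^{7/2}\big).$$
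For quasiconvex $1$-Lipschitz functions of $\psi_{1:N}$ with $N\ge4$,
$$\mathrm{Reg}(K)=C_N\cdot\tilde O\big(d_EH^{2-1/(N-1)}\sqrt K+d_E^2H^4\big).$$

Call $\mathcal F$ *linear of dimension $d$* if it lies in a $d$-dimensional space. Then $d_E=O(d\log(dT))$ (Russo and Van Roy, 2013).

For the mean, our leading term equals that of `VOQL` and `MQL-UCB`, but it uses the ordinary eluder dimension and no class of bonus functions. In linear MDPs our additive term is $\tilde O(d^2H^{7/2})$, compared with $\tilde O(d^6H^6)$ for `VOQL` in the same units. Those algorithms, unlike ours, are oracle-efficient.

**Theorem 6.8.** Let $H\ge20$. In each case below there is a linear class $\mathcal F$ of dimension $d$ such that every learner incurs the stated regret on some MDP satisfying Assumption 4.5. The objective is fixed and known, and the initial states are i.i.d.

1. For every OCE with $L$-Lipschitz utility, every $d\ge36$ and every $K\ge d^2H$,
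$$\mathbb E\,\mathrm{Reg}(K)\ge cL^{-1}dH^{3/2}\sqrt K.$$
2. For every $N\ge31$, $d\ge NH$ and $K\ge d^2H^2$, there is a convex $1$-Lipschitz $\Phi$ such that the objective $\Phi\circ\psi_{1:N}$ has
$$\mathbb E\,\mathrm{Reg}(K)\ge c_N\,d\,H^{\frac32+\frac{N-30}{18(N-2)}}\sqrt K.$$

Part 1 extends the risk-neutral bound of Zhou et al. (2021). For fixed $L$, it shows that the first bound of Corollary 6.7 is optimal up to logarithms once $K\ge d_E^2H^4$. Part 2 shows that $\Sigma$ cannot be dropped from Theorem 6.6. On the same MDPs, the mean can be optimized at rate $\tilde O(dH^{3/2}\sqrt K)$.

**Remark 6.9.** The regret theorem of Cho et al. displays the bound $2Hd_E+4H\sqrt{KH\log(1/\delta)}$, in which $d_E$ does not multiply $\sqrt K$. That form cannot hold. With $K=d^2H$, $\delta=1/K$ and $d$ large, it contradicts Part 1 for the mean. Their refined width lemma uses a count of the widths above $\sqrt M\,e_t$ as a count of those above $e_t$, and then lets $M\to\infty$. We therefore compare with the rate in their abstract, and we use none of their lemmas.

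## 7 Conclusions

First-moment Bellman completeness suffices to optimize Lipschitz utilities, certainty equivalents and quasiconvex functions of three moments at the minimax rate of the mean. With sufficiently many moments this is impossible. We have not determined whether the rate survives for $4\le N\le30$, or the exact exponent for larger $N$. The optimal dependence on $L$, objectives that are not quasiconvex, and efficient implementation are also left open.

# Appendix

## A Pseudocode of `SF-ELIM`

For $k=1,\dots,K$:

1. Observe $s_1^k$ and $\rho_k$, with representation $(\phi_u)_{u\in\mathcal U}$.
2. Choose $(M_k,u_k)\in\mathcal C_k\times\mathcal U$ that maximizes $\phi_u(V_1^{M,u}(s_1^k,0))$ to within $1/K$.
3. Let $y_h$ be the reward collected before step $h$. Let $\tau_k$ be the first step with $U_{k,h}(s_h^k)>H^{-1/2}$, or $H+1$ if there is none.
   - At steps $h<\tau_k$, play $\arg\max_aQ_h^{M_k,u_k}(s_h^k,a,y_h)$.
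   - At steps $h\ge\tau_k$, play $\arg\max_aU_{k,h}(s_h^k,a)$.
4. Let $\mathcal C_k'$ be the set of models in $\mathcal C_k$ that agree with the rewards just observed.
5. Let $\mathcal C_{k+1}$ be the set of $M\in\mathcal C'_k$ such that
$$\mathcal L_{k,h}(M,V)\le\inf_{M'\in\mathcal C_k'}\mathcal L_{k,h}(M',V)+\beta\qquad\text{for all }h\text{ and }V\in\mathcal V_{k,h}.$$
If this set is empty, keep $\mathcal C_{k+1}=\mathcal C_k$.

The policy $\pi^k$ is the whole rule in Step 3, including the switch.

## B Proofs

### B.1 Proof of Lemma 4.2

For a unit vector $\theta$, let $\phi_\theta(t)=\inf\{\Phi(x):\langle\theta,x\rangle\ge t\}$. This function is nondecreasing. Translating $x$ along $\theta$ shows that it is $1$-Lipschitz or identically $-\infty$. Clearly $\phi_\theta(\langle\theta,x_0\rangle)\le\Phi(x_0)$ for every $x_0$.

The set $\{\Phi<\Phi(x_0)\}$ is open and convex, and it omits $x_0$. Hence some unit $\theta$ has $\langle\theta,x\rangle<\langle\theta,x_0\rangle$ throughout this set. For that $\theta$ we get $\phi_\theta(\langle\theta,x_0\rangle)=\Phi(x_0)$. Finally, $\langle\theta,\psi_{1:N}(\eta)\rangle=\mathbb E_\eta u_\theta$. ∎

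### B.2 Proof of Theorem 4.4

Fix a starting step $h_0$, a starting state and a policy. Let $\mathbb E_h$ and $\mathrm{Var}_h$ condition on the trajectory up to $z_h$. Let $Y_h$ be the reward collected in steps $h_0,\dots,h-1$, so that $Y_{h+1}$ is fixed under this conditioning. Define
$$\mathrm{QV}(X)=\mathbb E\sum_{h=h_0}^H\mathrm{Var}_h(X_{h+1}).$$

The value recursion makes sense for any $u:\mathbb R\to\mathbb R$ and any real $y$, and adding a constant to $u$ does not change variances. Since $Q\le V$, the process $V_h^{\star,u}(s_h,Y_h+x)$ is a supermartingale for every fixed $u$ and $x$, under every policy.

**Lemma B.1.** Let $X,X'$ be supermartingales, each with values in an interval of length one. If $|X_h-X_h'|\le\epsilon\le1$ for all $h$, then $\mathrm{QV}(X-X')\le5\epsilon$.

*Proof.* Put $\Delta=X-X'$, $a_h=X_h-\mathbb E_hX_{h+1}\ge0$ and $a_h'=X'_h-\mathbb E_hX'_{h+1}\ge0$. Then
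$$\mathrm{Var}_h(\Delta_{h+1})=\mathbb E_h\Delta_{h+1}^2-\Delta_h^2+\big(\Delta_h^2-(\mathbb E_h\Delta_{h+1})^2\big)\le\mathbb E_h\Delta_{h+1}^2-\Delta_h^2+2\epsilon(a_h+a_h').$$
Both $\mathbb E\sum_ha_h$ and $\mathbb E\sum_ha'_h$ are at most $1$. Summing over $h$ gives $\epsilon^2+4\epsilon$. ∎

**Part 1.** Extend the normalized $u_0$ to a $1$-Lipschitz function on $\mathbb R$, and set $X_h(x)=V_h^{\star,u_0}(s_h,Y_h+x)$. This is $1$-Lipschitz in $x$ and takes values in $u_0([x,x+1])$. The pair $(b,y)$ corresponds to $x=y-b-Y_{h+1}$, so
$$\mathsf v_h(z_h)\le\sup_{x\in[-2,2)}\mathrm{Var}_h(X_{h+1}(x)).$$

Let $R=\lceil\log_2H\rceil$ and $x_j=2^{-j}\lfloor2^jx\rfloor$. Decompose
$$X(x)=X(x_0)+\sum_{j=1}^R\big(X(x_j)-X(x_{j-1})\big)+\big(X(x)-X(x_R)\big).$$
The variance of this sum is at most $R+2$ times the sum of the variances. At each level $j$, bound the supremum over $x$ by the sum over the $4\cdot2^j$ possible values of $x_j$, which determines $x_{j-1}$.

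By Lemma B.1, each such term has QV at most $5\cdot2^{-j}$. At level $0$ we apply the lemma with $X'$ constant. The last term of the decomposition is bounded by $1/H$, so its variances sum to at most $1$. Hence $\Sigma\le20(R+2)^2$.

**Parts 2 and 3.** For $\theta\in\mathbb R^N$ put $X_h(\theta)=V_h^{\star,u_\theta}(s_h,Y_h)$, where now $u_\theta(t)=\sum_n\theta_nt^n$. Then $X_h(\theta)$ is a maximum of linear functions $\langle\theta,\mu\rangle$ with $\mu\in[0,1]^N$.

If $\|\theta\|_2\le1$ and $|b|\le1$, then $u_\theta(\cdot+b)$ equals some $u_{\theta'}$ plus a constant, with $\|\theta'\|_\infty\le C_N$. Taking $b=y-Y_{h+1}$ and using positive homogeneity gives
$$\mathsf v_h(z_h)\le C_N\sup_{\|\theta\|_\infty=1}\mathrm{Var}_h(X_{h+1}(\theta)).$$

It suffices to treat each of the $2N$ faces of the cube. Fix one coordinate at $\pm1$ and let $x\in\mathbb R^p$ denote the others, where $p=N-1\ge2$. Put $\bar X_h=\mathbb E_hX_{h+1}$ and $\xi_h=X_{h+1}-\bar X_h$. As functions of $x$, both $X_h$ and $\bar X_h$ are convex, with partial derivatives in $[0,1]$. Also $\bar X_h\le X_h$ and $|X_h(x)|\le1+\|x\|_1$. We must bound $\mathbb E\sum_h\sup_{[-1,1]^p}\xi_h^2$.

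*Step 1: the total energy is bounded.* Let $\omega(x)=e^{-\|x\|_1}$ and $\mathcal E(f)=\int\|\nabla f\|_2^2\,\omega$. Suppose $f\ge g$ are convex with partial derivatives in $[0,1]$. On any line parallel to a coordinate axis, integration by parts gives
$$\int(f-g)'(f+g)'\omega=-\int(f-g)\,\omega\,\mathrm d(f+g)'-\int(f-g)(f+g)'\omega'\le2\int(f-g)\,\omega.$$
Here we used that $\mathrm d(f+g)'$ is a nonnegative measure and that $|\omega'|\le\omega$. Therefore $\mathcal E(f)-\mathcal E(g)\le2p\int(f-g)\omega$.

Since $\mathcal E$ is a quadratic form, $\mathbb E_h\mathcal E(\xi_h)=\mathbb E_h\mathcal E(X_{h+1})-\mathcal E(\bar X_h)$. Telescoping twice,
$$\begin{aligned}
\mathbb E\sum_h\mathcal E(\xi_h)&\le\mathbb E\,\mathcal E(X_{H+1})+\mathbb E\sum_h\big(\mathcal E(X_h)-\mathcal E(\bar X_h)\big)\\
&\le\mathbb E\,\mathcal E(X_{H+1})+2p\,\mathbb E\int(X_{h_0}-X_{H+1})\,\omega\le C_N.
\end{aligned}$$
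Lemma B.1, rescaled and applied at each $x$, also gives $\mathbb E\sum_h\int_{[-2,2]^p}\xi_h^2\le C_N$.

*Step 2: energy controls the supremum.* We prove an inequality of Brezis–Gallouët (1980) type. Let $f$ be $\sqrt p$-Lipschitz, let $x\in[-1,1]^p$, and let $0<t\le1/2$. Write $m(r)$ for the average of $f$ over the sphere of radius $r$ about $x$.

We have $|f(x)-m(t)|\le\sqrt p\,t$. By Jensen's inequality, some $r\in[1/2,1]$ has $m(r)^2\le C_N\int_{[-2,2]^p}f^2$. By Cauchy–Schwarz and polar coordinates,
$$|m(r)-m(t)|^2\le\int_t^1s^{1-p}\,\mathrm ds\int_t^1m'(s)^2s^{p-1}\,\mathrm ds\le C_N\,\mathcal E(f)\int_t^1s^{1-p}\,\mathrm ds.$$

Apply these three estimates to $f=\xi_h$ and sum over $h$. Step 1 gives
$$\Sigma\le C_N\Big(1+Ht^2+\int_t^1s^{1-p}\,\mathrm ds\Big).$$
With $t=\frac12H^{-1/p}$, this is at most $C\log H$ for $p=2$ and at most $C_NH^{1-2/p}$ for $p\ge3$. ∎

### B.3 Proof of Lemma 6.2

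Work in the original units, with $\epsilon=1/T$. Partition $\mathcal F$ recursively. If two members of a cell differ by more than $\epsilon$ at some $z$, split the cell by the value at $z$. Use $\lceil2H\sqrt{d_E}/\epsilon\rceil$ intervals of length at most $\epsilon/\sqrt{d_E}$.

If a branch had $d_E+1$ splitting points, each would be $\epsilon$-independent of its predecessors, which is impossible. So the depth is at most $d_E$, and every final cell has diameter at most $\epsilon$. ∎

### B.4 Proof of Lemma 6.3

Fix $h$ and omit it from the data subscripts. We may assume $h<H$, since the targets at $h=H$ are constants. In normalized units, $\mathcal F$ splits into $\mathcal N$ cells of diameter at most $1/T$.

*Nets for the targets.* Let $\epsilon_j=2^{-j}/H$ for $0\le j\le R:=\lfloor\log_2K\rfloor$. Then $1/T\le\epsilon_R\le2/T$. A value function $V=V^{M,u}_{h+1}(\cdot,y)$ can be written as
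$$V(s)=\max_aG_{r^M_{h+1}(s,a)}(s,a),\qquad G_t=\mathbb P^M_{h+1}V_{h+2}^{M,u}(\cdot,y+t),\quad t\in[0,1/H].$$
The map $t\mapsto G_t$ is $1$-Lipschitz in sup norm. Both $r^M_{h+1}$ and $r^M_{h+1}+G_t$ belong to $\mathcal F$.

Record the cell of $r^M_{h+1}$, and the cells of $r^M_{h+1}+G_t$ for the $2^j+1$ multiples $t$ of $\epsilon_j$. Two value functions with the same record differ by at most $3/T+2\epsilon_j\le5\epsilon_j$, and their squares by at most $10\epsilon_j$. Choosing representatives gives deterministic maps $V\mapsto V_j$ on $\mathcal V_{1,h}$. The $j$-th map takes at most $3\mathcal N^{2^j+2}$ values and satisfies $\|V-V_j\|_\infty\le10\epsilon_j$.

*Net for $g$.* Replace $g$ by one of $\mathcal N^2$ fixed functions $\bar g$ with $\|g-\bar g\|_\infty\le2/T$. Put $a_i=\bar g(z^i)/\sigma_i^2$. Since $\sigma_i^{-2}\le H$, the replacement changes the sum in the lemma by at most $2$. Under the hypotheses of the lemma,
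$$|a_i|\le3,\qquad\|\bar g\|_k^2\le2\|g\|_k^2+8,\qquad[\mathbb V_hV_0](z^i)\le202\sigma_i^2.$$
Replacing $V$ by $V_R$ changes $\sum_ia_i\xi_i(V)$ by at most $120$. We bound the contributions of $V_0$ and of each $V_j-V_{j-1}$ separately. Note that $a_i$ is determined before $s^i_{h+1}$ is drawn.

*Coarsest level.* Fix net elements $\bar g$ and $V_0$, and let
$$A_i=a_i\,\xi_i(V_0)\,\mathbf 1\{|a_i|\le3,\ [\mathbb V_hV_0](z^i)\le202\sigma_i^2\}.$$
These are martingale differences bounded by $3$, with conditional variances at most $202\,\bar g(z^i)^2/\sigma_i^2$. Use $e^v\le1+v+v^2$ for $|v|\le1$, and apply Ville's inequality with parameter $1/3232$. With probability at least $1-e^{-x_0}$, for all $k$,
$$\sum_{i\le k}A_i\le\tfrac1{16}\|\bar g\|_k^2+3232\,x_0.$$

*Finer levels.* We have $\|V_j-V_{j-1}\|_\infty\le30\epsilon_j$ and $a_i^2\epsilon_j^2\le4^{-j}\bar g(z^i)^2/\sigma_i^2$. Fix the net elements. By Hoeffding's lemma and Ville's inequality, with probability at least $1-e^{-x_j}$, for all $k$,
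$$\sum_{i\le k}a_i\,\xi_i(V_j-V_{j-1})\le450\,t_j4^{-j}\|\bar g\|_k^2+\frac{x_j}{t_j},\qquad t_j:=\frac{2^{3j/2}}{21600}.$$

The choice $x_j=C2^j\ell$ permits a union bound over all $h$, $j$ and net elements, with total failure probability at most $\delta/2$. Since $\sum_{j\ge1}2^{-j/2}<3$, the finer levels contribute at most $\frac1{16}\|\bar g\|_k^2+C\ell$. Altogether the sum is at most $\frac18\|\bar g\|^2_k+C\ell$, which is at most $\frac14\|g\|_k^2+\frac12\beta$ when $C_0$ is large. ∎

### B.5 Proof of Lemma 6.4

Assume inductively that $M^\star\in\mathcal C_k$, so that $M^\star\in\mathcal C_k'$. Take $M\in\mathcal C_k'$ and $V\in\mathcal V_{k,h}$, and set
$$g=r_h^M+\mathbb P_h^MV-r_h-\mathbb P_hV\in\mathcal F-\mathcal F.$$
For every $i\le k$, nesting gives $M,M^\star\in\mathcal C_i$ and $V\in\mathcal V_{i,h}$. The hypotheses of Lemma 6.3 therefore hold by the definition of $\sigma_{i,h}$. The two models have the same rewards on the data, so
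$$\mathcal L_{k,h}(M,V)-\mathcal L_{k,h}(M^\star,V)=\|g\|_{k,h}^2-2\sum_{i\le k}\sigma_{i,h}^{-2}g(z_h^i)\xi_{i,h}(V)\ge\tfrac12\|g\|_{k,h}^2-\beta.$$
Hence $M^\star$ passes the test in Step 5. If $M$ also passes, the left side is at most $\beta$, which gives $\|g\|_{k,h}^2\le4\beta$. ∎

### B.6 Proof of Lemma 6.5

We use the counting argument of Russo and Van Roy. Fix $h$. We have $1/H\le\sigma^2_{k,h}\le4$ and $w_{k,h}\le\min\{2,\sigma_{k,h}^2\}$. Episodes with $w_{k,h}\le1/T$ contribute at most $1$ in total.

Divide the other episodes into $O(\log^2T)$ dyadic groups, on which $w_{k,h}\in(\epsilon,2\epsilon]$ with $\epsilon\ge1/T$, and $\sigma_{k,h}^2\in(v/2,v]$. By Lemma 6.4, each $k$ in a group has some $g_k\in\mathcal F-\mathcal F$ with $|g_k(z_h^k)|>\epsilon$ and $\|g_k\|_{k-1,h}^2\le16\beta$. The sum of $g_k^2$ over the earlier members of the group is therefore at most $16\beta v$.

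Process the group in order, placing $z_h^k$ in the first bucket on which the sum of $g_k^2$ is at most $\epsilon^2$. At most $16\beta v/\epsilon^2+1$ buckets are used. Each bucket is an $\epsilon$-independent sequence, so it has at most $d_E$ members. Since $\epsilon^2/v\le2$, the group contributes at most
$$\frac{8\epsilon^2}{v}\Big(\frac{16\beta v}{\epsilon^2}+1\Big)d_E\le(128\beta+16)\,d_E.$$
Summing over groups and steps proves the lemma. ∎

### B.7 Proof of Theorem 6.6

Let $\mathbb E_k$ be expectation over episode $k$, given the past and $(s_1^k,\rho_k)$. Define
$$\Gamma=\sum_k\mathbb E_k\sum_h\frac{w_{k,h}^2}{\sigma_{k,h}^2},\qquad W=\sum_k\mathbb E_k\sum_hw_{k,h},$$
$$W'=\sum_k\mathbb E_k\sum_{h\ge\tau_k}w_{k,h},\qquad B=\sum_k\mathbb E_k\mathbf 1\{\tau_k\le H\}.$$

Each sum $\sum_hw_{k,h}^2/\sigma_{k,h}^2$ lies in $[0,2H]$, and $\mathbb Ee^{-X}\le e^{-\mathbb EX/2}$ for $X\in[0,1]$. By Markov's inequality, with probability at least $1-\delta/2$,
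$$\Gamma\le2\sum_{k,h}w_{k,h}^2/\sigma_{k,h}^2+4H\log(2/\delta).$$
We work on this event and on that of Lemma 6.3. Then $\Gamma\le CHd_E\ell\log^2T$. The estimates for episode $k$ below use only that $M^\star\in\mathcal C_k$, which is determined before the episode starts.

*Step 1: Bellman errors.* Let $M\in\mathcal C_k$ and $V\in\mathcal V_{k,h}$. Since $0\in\mathcal V_{k,h}$, we have $|r^M_h-r_h|\le w_{k,h}$ and $|(\mathbb P^M_h-\mathbb P_h)V|\le2w_{k,h}$ pointwise. Lipschitz continuity in $y$ gives
$$\big|Q_h^{M,u}(z,y)-[\mathbb P_hV^{M,u}_{h+1}(\cdot,y+r_h(z))](z)\big|\le3w_{k,h}(z).\tag{2}$$
Applying (2) to two models gives
$$U_{k,h}(z)\le6w_{k,h}(z)+[\mathbb P_hU_{k,h+1}](z).\tag{3}$$

*Step 2: regret decomposition.* Telescope (2) for $(M_k,u_k)$ up to time $\tau_k$. All values lie in $[0,1]$, so
$$V_1^{M_k,u_k}(s_1^k,0)-\mathbb E_ku_k(Z)\le3\,\mathbb E_k\sum_hw_{k,h}+\mathbb E_k\mathbf 1\{\tau_k\le H\}.$$
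By optimism, the optimal value of $\rho_k$ is at most $\phi_{u_k}(V_1^{M_k,u_k}(s_1^k,0))+1/K$. The value achieved is at least $\phi_{u_k}(\mathbb E_ku_k(Z))$. Since $\phi_{u_k}$ is nondecreasing and $1$-Lipschitz,
$$\mathrm{Reg}(K)\le LH\,(1+3W+B).\tag{4}$$

*Step 3: the variance proxies.* Let $V=V_{h+1}^{M',u}(\cdot,y)$ with $M,M'\in\mathcal C_k$. Since $V\in[0,1]$, we have $\mathbb V^M_hV^2\le4\mathbb V^M_hV$. Since both $V$ and $V^2$ are targets, $\mathbb V_h^MV\le\mathbb V_hV+6w_{k,h}$. Since $|V-V^{\star,u}_{h+1}(\cdot,y)|\le U_{k,h+1}$, we also have $\mathbb V_hV\le2\mathsf v_h+2\mathbb P_hU_{k,h+1}^2$. Therefore, pointwise,
$$\sigma_{k,h}^2\le\frac1H+25w_{k,h}+8\mathsf v_h+8\,\mathbb P_hU^2_{k,h+1}.\tag{5}$$

*Step 4: the exploratory steps.* For $h\ge\tau_k$ the action maximizes $U_{k,h}$. Iterating (3) shows that $U_{k,h}(s_h^k)$ is at most $6$ times the conditional expectation of $\sum_{h'\ge h}w_{k,h'}$. We have $U_{k,\tau_k}(s^k_{\tau_k})>H^{-1/2}$ whenever $\tau_k\le H$, and always $U\le1$. Hence
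$$B\le6\sqrt H\,W',\qquad\sum_k\mathbb E_k\sum_{h\ge\tau_k}U_{k,h}(s_h^k)^2\le6HW'.\tag{6}$$
Apply Cauchy–Schwarz, then (5), and use the definition of $\Sigma$ from time $\tau_k$:
$$W'^2\le\Gamma\sum_k\mathbb E_k\sum_{h\ge\tau_k}\sigma_{k,h}^2\le\Gamma\,(9\Sigma B+25W'+48HW')\le C\Gamma(\Sigma\sqrt H+H)\,W'.$$
Thus $W'\le C\Gamma\sqrt H(\Sigma+\sqrt H)$ and $B\le C\Gamma H(\Sigma+\sqrt H)$.

*Step 5: all steps.* Before $\tau_k$ we have $U_{k,h}(s_h^k)^2\le1/H$. Cauchy–Schwarz with (5) and (6) now gives
$$W^2\le\Gamma\,(17\Sigma K+25W+48HW').$$
Solving, and using $\sqrt{\Gamma HW'}\le\Gamma H+W'$, we get $W\le C(\sqrt{\Gamma\Sigma K}+\Gamma H+W')$. Substituting into (4),
$$\mathrm{Reg}(K)\le CLH\Big(1+\sqrt{\Gamma\Sigma K}+\Gamma H(\Sigma+\sqrt H)\Big).$$
The bound on $\Gamma$ completes the proof. ∎

### B.8 Proof of Theorem 6.8

We run the hypercube construction of Zhou et al. (2021) along many intersecting paths that share the same features. All quantities are in the original units.

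**Path systems.** Take nodes $1,\dots,G$, arranged in $n$ layers and numbered layer by layer, with $2G+2\le H/2$. Take $J$ paths, each containing one node of every layer. At most $D$ paths pass through any node, where $D^2\le n$.

Fix an entry probability $\lambda\in(0,1]$ and an integer $m\ge1$ with $K\ge m^2nJ$. Put
$$\epsilon=\frac1{51}\sqrt{\frac J{nK}},\qquad\text{so that}\qquad\epsilon m\le\frac1{8n}.$$
The unknown parameter $\zeta$ consists of a vector $\zeta_{g,j}\in\{\pm1\}^m$ for each path $j$ and each node $g\in j$.

**The MDP.** An action is a pair $(a,b)\in\{\pm1\}^m\times\{0,\dots,D\}$. Each path has four states: start, bypass, idle and active. There are also $D+1$ junction states, one quit state and $N+1$ paying states.

- The episode begins in the start state of a uniformly random path $j$. With probability $\lambda$ the agent *enters* path $j$. Otherwise it moves to the bypass state of $j$ and waits there.
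- An agent on path $j$ is in that path's active state at the steps $2g$ with $g\in j$, and in its idle state at other steps.
- At step $2g$, the active state of any path $j$ leads to a junction. For each path $j'\ni g$, the junction "$j'$ is blocked" has probability
$$p_{j,j'}-\epsilon\langle a,\zeta_{g,j'}\rangle,\qquad p_{j,j}=\frac1{4n},\qquad p_{j,j'}=\frac1{4D}\quad(j'\ne j).$$
The remaining probability, which is at least $5/8$, goes to the junction "nothing is blocked".
- At a junction, $b$ selects an unblocked path through $g$ on which to continue. Any other choice leads to the quit state, where the agent waits.
- At step $2G+2$ the agent moves to a paying state, according to a known law specified below. Paying state $i\in\{0,\dots,N\}$ is absorbing and pays $iH/(2N)$ in equal parts over the remaining steps. All other rewards are zero.

Transitions not yet specified lead to the quit state.

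Every function $r_h+\mathbb P_hV$ has the form $f(s,b)+\mathbf 1\{s\text{ is active}\}\langle a,\vartheta\rangle$. These functions form a known linear space of dimension at most $d_0+m$, where
$$d_0=(4J+D+N+3)(D+1).$$
Let $\mathcal F$ consist of its members with values in $[0,2H]$. Then Assumption 4.5 holds.

Call the agent *intact* if it has never left the path it entered. Let $q_k$ be the probability that $\pi^k$ finishes intact, given the initial state and given that it enters. Put $p^\star=1/(4n)-\epsilon m$. The largest possible value of $q_k$ is $q^\star=(1-p^\star)^n$, attained by playing $a=\zeta_{g,j}$ and staying on $j$ whenever possible.

**Lemma B.2.** For uniformly random $\zeta$, every learner has $\mathbb E\sum_k(q^\star-q_k)\ge m\sqrt{nJK}/136$.

*Proof.* Let $\zeta'$ be obtained from $\zeta$ by flipping coordinate $i$ of $\zeta_{g,j}$. The two MDPs differ only at node $g$, where two transition probabilities change by $2\epsilon$.

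Bound the KL divergence by the $\chi^2$ divergence. A visit to $g$ along $j$ contributes at most $4\epsilon^2(8n+2)\le40n\epsilon^2$. A visit along another path contributes at most $40D\epsilon^2$.

There are at most $nK$ node visits in all. Each is a visit along $j$ for one pair $(g,j)$, and a visit along another path for at most $D$ pairs. Averaged over the $nJ$ pairs $(g,j)$, the KL divergence between the laws of the whole interaction is therefore at most
$$\frac{40\epsilon^2(n+D^2)\,nK}{nJ}\le\frac{80\epsilon^2nK}J.$$
By Pinsker's and Jensen's inequalities, the average total variation distance is at most $\sqrt{40}/51<1/8$.

Fix an episode, and condition on the earlier history and on entering $j$. Let $\mu$ be the probability that an intact agent leaves $j$ at a junction where $j$ is not blocked. Let $e_{g,i}$ be the probability of reaching $g$ intact and playing $a_i\ne\zeta_{g,j,i}$.

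Each wrong coordinate raises the probability that $j$ is blocked by $2\epsilon$. From any intact position on $j$, the optimal probability of finishing intact is at least $1-np^\star\ge3/4$. Telescoping this optimal probability along the path gives
$$q^\star-q_k\ge\frac34\Big(\mu+2\epsilon\sum_{g\in j}\sum_{i=1}^me_{g,i}\Big).\tag{7}$$

The probability of being blocked while intact is at most $3/8$. So each $g\in j$ is reached intact with probability at least $5/8-\mu$.

The probability of reaching $g$ intact and playing a given sign of $a_i$ is a $[0,1]$-valued function of the earlier history. This function is the same under $\zeta$ and $\zeta'$. Hence
$$\mathbb E_\zeta e_{g,i}+\mathbb E_{\zeta'}e_{g,i}\ge\tfrac58-\mathbb E_\zeta\mu-\mathrm{TV}(\zeta,\zeta').$$
Average over $\zeta$, $j$, $g\in j$ and $i$, and write $\bar\mu$ for the average of $\mu$. The average of $e_{g,i}$ is at least $(1/2-\bar\mu)/2$. Since $\epsilon nm\le1$, inequality (7) gives
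$$\mathbb E(q^\star-q_k)\ge\tfrac34\big(\bar\mu+\epsilon nm(\tfrac12-\bar\mu)\big)\ge\tfrac38\epsilon nm.$$
Summing over $k$ proves the lemma. ∎

**Part 1.** Take $J=D=N=1$, $n=G=\lfloor H/4\rfloor-1$ and $m=d-18$. An OCE has $L\ge1$, so we may set $\lambda=1/(2L)$. Let the return be $H/2$ after bypassing or finishing intact, and $0$ after quitting.

Let $f(x)$ be the OCE of the law $x\delta_{H/2}+(1-x)\delta_0$. By (1), $f$ is convex and $f(0)=0$. Taking $b=H/2$ in (1) shows that $f(x)\ge H/4$ for $x\ge1-\lambda$.

Put $x^\star=1-\lambda+\lambda q^\star$ and $x_k=1-\lambda+\lambda q_k\le x^\star$. Convexity gives $f(x_k)\le(x_k/x^\star)f(x^\star)$. So the regret of episode $k$ is at least
$$f(x^\star)-f(x_k)\ge\frac{\lambda H}4\,(q^\star-q_k).$$
Since $m\ge d/2$ and $n\ge H/8$, Lemma B.2 proves Part 1.

**Part 2.** We use a system of lines with convexly independent directions, as in Hesse (2003). Let $D=\lfloor(H/20)^{1/9}\rfloor$ and $n=D^2$. The nodes are $[n]\times[2nD]\times[2nD^2]$, so $G=4D^9$.

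A path is a pair $j=(x,v)$ with $x\in[nD]\times[nD^2]$ and $v\in[D]$. It visits the nodes $(l,\,x+l(v,v^2))$ for $l\in[n]$, and it has the *label*
$$e(j)=x+(n+1)(v,v^2).$$
There are $J=D^8$ paths and at most $9D^7$ labels. Paths through a common node have distinct directions $v$, so there are at most $D$ of them.

Suppose an agent enters $(x,v)$ and finishes on some path, having used the directions $v_0=v,v_1,\dots,v_n$. Its final label is $x+\sum_l(v_l,v_l^2)$. If this equals $e(j)$, then $\sum_l(v_l-v)^2=0$. Thus only an intact agent finishes with its initial label.

*Encoding labels in moments.* Let $R=\lceil(9D^7)^{1/(N-2)}\rceil$, and assign distinct points $t_e\in\{1/R,2/R,\dots,1\}^{N-2}$ to the labels.

By the Vandermonde determinant, the vectors $\psi_{1:N}(\delta_{iH/(2N)})/H$ for $i=0,\dots,N$ are affinely independent. They depend only on $N$. Let $\nu_0$ be the uniform law on these $N+1$ returns, so that its moment vector is interior to their simplex. For some $\kappa>0$ depending only on $N$, there are then laws $\nu_e$ on the same returns with
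$$\psi_{1:N}(\nu_e)=\psi_{1:N}(\nu_0)+\kappa H\,\big(1,\ t_e,\ \|t_e\|_2^2\big).$$
Define
$$\Phi_e(\psi)=\frac1N\Big\langle\big(R^{-2}-\|t_e\|_2^2,\ 2t_e,\ -1\big),\ \psi-\psi_{1:N}(\nu_0)\Big\rangle,\qquad\Phi=\max_e\Phi_e.$$
Since $(N-2)^2+4(N-2)+1\le N^2$, the convex function $\Phi$ is $1$-Lipschitz. We have $\Phi_e(\psi_{1:N}(\nu_0))=0$ and
$$\Phi_e(\psi_{1:N}(\nu_{e'}))=\frac{\kappa H}N\big(R^{-2}-\|t_e-t_{e'}\|_2^2\big).$$
This equals $\gamma:=\kappa H/(NR^2)$ when $e'=e$, and it is nonpositive otherwise.

*The regret.* Take $\lambda=1/2$. Let the return have law $\nu_{e(j)}$ after bypassing $j$ or finishing on $j$, and law $\nu_0$ after quitting.

Start on path $j$, and evaluate the affine functions $\Phi_e$ at the moments of the return of $\pi^k$. Then $\Phi_{e(j)}\le\gamma(1+q_k)/2$, and $\Phi_e\le\gamma/2$ for every other label $e$. The policy that plays $a=\zeta_{g,j}$ and quits only when blocked achieves $\gamma(1+q^\star)/2$. So the regret of episode $k$ is at least $\gamma(q^\star-q_k)/2$.

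Finally, $d_0\le2(N+8)D^9\le NH/2$, so we may take $m=d-d_0\ge d/2$. Also $nJ=D^{10}\le H^2$, so $K\ge m^2nJ$. Since $\gamma\ge c_NHD^{-14/(N-2)}$, Lemma B.2 gives, for some $\zeta$,
$$\mathbb E\,\mathrm{Reg}(K)\ge c_N\,d\,H\,D^{5-\frac{14}{N-2}}\sqrt K\ge c_N'\,d\,H^{\frac32+\frac{N-30}{18(N-2)}}\sqrt K.\qquad∎$$
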